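# A Contraction Proof of the Rates of Convergence for Smoothed Principal Components of Sampled Noisy Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the rates of convergence obtained by Cardot (2000) for the hybrid spline estimates of the mean, the covariance operator and the eigenfunctions of a random curve observed with noise on a grid. The least squares fit and the roughness penalty are combined into one linear map, whose norm is at most $\sqrt2$ whatever the smoothing parameter and which moves smooth functions very little. All the rates follow from these two facts. The argument also removes the condition $\rho=o(k^{-2m})$ linking the smoothing parameter to the number of knots, and replaces the error term $\rho k^{2m}$ by $\sqrt\rho$.

**Key words:** functional principal components analysis, hybrid splines, half-smoothing, rates of convergence, mean square error.

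## 1 Introduction

The purpose of this article is to bound, by elementary means, the mean integrated square error (MISE) of the smoothed principal components analysis (PCA) of Besse *et al.* (1997). In this method, $n$ noisy curves observed at $p$ points are fitted by splines with $k$ knots, and the $m$th derivative is penalized with weight $\rho$. The main result of Cardot (2000, theorem 3.8) is that, when $k=o(p)$ and $\rho=o(k^{-2m})$, the root MISE of each estimated eigenfunction is

$$\mathcal O(n^{-1/2})+\mathcal O(k^{-m})+\mathcal O(\rho k^{2m})+\mathcal O(p^{-1}).\tag{1}$$

The original proof is the only one we know for these estimates. It is carried out in B-spline coordinates. It uses bounds on Gram matrices, the asymptotic bias theorem of Agarwal & Studden (1980), and separate moment calculations for the signal, the noise and their cross terms. The penalty is then treated as a small perturbation of the Gram matrix, through an integral formula for the inverse square root.

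Our starting point is that the penalty need not be small as an operator. It acts as a *contraction*, so variance and noise bounds hold for every $\rho$ at once, and it has to be close to the identity only on the smooth signal. The least squares fit is a contraction too, up to a factor $\sqrt2$. We can therefore compare the final empirical operator directly with the true covariance operator, without any of the tools just listed. Apart from standard inequalities and linear algebra, we use only Weyl's eigenvalue inequality and the fact that B-splines form a local partition of unity.

Several ingredients come from earlier work. The reduction of smoothed PCA to the ordinary PCA of "half-smoothed" curves is due to Silverman (1996), and appears in matrix form in Cardot (2000, equation (15)). Qi & Zhao (2011) study Silverman's estimates further for fully observed curves. Controlling least squares by comparing discrete and continuous norms is a standard device (see Huang 1998). A penalty bias of order $\sqrt\rho$, obtained from a spline approximant with bounded derivative, is familiar for penalized splines (Claeskens *et al.* 2009, Huang & Su 2021), and He *et al.* (2024) obtain it for a different PCA estimate designed for sparse data. For noisy curves on a common grid, Belhakem *et al.* (2025) and Bourarach *et al.* (2026) establish minimax rates using unpenalized projection estimates. Like Cardot and Bourarach *et al.*, we pass from operators to eigenfunctions by the inequality of Bosq (1991), whose short proof we include.

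Section 2 presents the model and the estimates. Section 3 states the rates and shows that they contain those of Cardot (2000). The proofs are in section 4.

## 2 Model and estimation

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_\infty$ for the essential supremum norm. For operators, $\|\cdot\|$ is the operator norm, which is at most the Hilbert-Schmidt norm $\|\cdot\|_{\mathcal H}$. Both norms of $f\otimes g:u\mapsto\langle f,u\rangle g$ equal $\|f\|\,\|g\|$.

For $\mathbf y\in\mathbb R^p$, put $|\mathbf y|_p^2=p^{-1}\sum_l y_l^2$. When a vector is expected, a continuous function $f$ stands for its values at the design points. Thus $|f|_p\le\|f\|_\infty$.

Fix integers $d\ge m\ge1$ and cut $[0,1]$ into $k+1$ cells of length $h=1/(k+1)$. The spline space $\mathcal S=\mathcal S_d$ consists of the $C^{d-1}$ functions which are polynomials of degree at most $d$ on each cell, and $\mathcal S_0$ denotes the step functions. Cardot's choice $\nu=m+1$ is covered whether $\nu$ is read as the order or as the degree. For $\rho\ge0$ and $f,g\in\mathcal S$, set

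$$\langle f,g\rangle_\rho=\langle f,g\rangle+\rho\,\langle f^{(m)},g^{(m)}\rangle .$$

Let $\kappa$ be the $L^2[0,1]$ norm of differentiation on the finite dimensional space of polynomials of degree at most $d$. If $g$ is such a polynomial on each cell, continuous or not, rescaling each cell gives

$$\|g'\|\le\kappa h^{-1}\|g\|,\tag{2}$$

the derivative being taken cell by cell.

### 2.2 Model

Let $Z$ be a centered random function with values in a space of dimension $q$. Its covariance operator $\Gamma=\mathbb E(Z\otimes Z)$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_q>0$ and orthonormal eigenfunctions $\phi_1,\dots,\phi_q$. We observe the vectors $\mathbf Y_i\in\mathbb R^p$ with coordinates

$$Y_{il}=\mu(t_l)+Z_i(t_l)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,p.$$

The pairs $(Z_i,\boldsymbol\epsilon_i)$ are independent and each $Z_i$ is distributed as $Z$. The noise vector $\boldsymbol\epsilon_i$ is centered, is independent of $Z_i$, and has covariance matrix $\sigma^2\mathbf I$. We assume:

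$(\mathbf A_1)$ $\quad t_l=(l-1)/(p-1)$ for $l=1,\dots,p$.

$(\mathbf A_2)$ $\quad\mu,\phi_1,\dots,\phi_q\in C^m[0,1]$.

$(\mathbf A_3)$ $\quad\mathbb E\|Z\|^4<\infty$, and $\mathbb E\,\epsilon_{il}^4\le M$ for a fixed constant $M$.

$(\mathbf A_4)$ $\quad k\ge q$ and $p\ge8\kappa k$.

The first two assumptions are Cardot's. The third is the moment condition of his theorem 3.5, on which his theorems 3.7 and 3.8 rest. The fourth holds eventually in his setting, where $k\to\infty$ and $k=o(p)$.

Since all norms on the span of $\phi_1,\dots,\phi_q$ are equivalent,

$$N=\|Z\|_\infty+\|Z^{(m)}\|_\infty\quad\text{satisfies}\quad\mathbb E N^4<\infty.\tag{3}$$

The letter $C$ denotes constants which depend only on $m$, $d$, $M$, $\mu$ and the law of $Z$. They never depend on $n$, $p$, $k$ or $\rho$.

### 2.3 Construction of the estimates

For $\mathbf y\in\mathbb R^p$, let $L\mathbf y$ be the spline $s\in\mathcal S$ minimizing $|\mathbf y-s|_p$. It is unique by lemma 4.1. Put

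$$\widehat y_i=L\mathbf Y_i,\qquad\bar y=\frac1n\sum_{i=1}^n\widehat y_i,\qquad\widehat\Gamma=\frac1n\sum_{i=1}^n(\widehat y_i-\bar y)\otimes(\widehat y_i-\bar y).$$

The estimates $\widehat\mu_\rho\in\mathcal S$ and $\widehat\phi_j\in\mathcal S$ are defined by

$$\langle\widehat\mu_\rho,g\rangle_\rho=\langle\bar y,g\rangle,\qquad\langle\widehat\Gamma\widehat\phi_j,g\rangle=\widehat\lambda_j\langle\widehat\phi_j,g\rangle_\rho\qquad\text{for all }g\in\mathcal S.\tag{4}$$

Here the $\widehat\phi_j$ form a $\langle\cdot,\cdot\rangle_\rho$-orthonormal basis of $\mathcal S$, and $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, with ties broken in any measurable way. Signs are chosen so that $\langle\widehat\phi_j,\phi_j\rangle\ge0$ for $j\le q$.

These are exactly the estimates of Cardot (2000). In his notation, the forms $\langle f,g\rangle$, $\langle f,g\rangle_\rho$ and $\langle\widehat\Gamma f,g\rangle$ have matrices $\mathbf C_k$, $\mathbf H_{k,\rho}^{-1}$ and $\mathbf C_k\mathbf S_n\mathbf C_k$ in the B-spline basis. So $\widehat\mu_\rho$ has coordinates $\mathbf H_{k,\rho}\mathbf C_k\widehat{\mathbf s}_{k,n}$, and the coordinates of the $\widehat\phi_j$ are the $\mathbf H_{k,\rho}^{-1}$-orthonormal eigenvectors of $\mathbf H_{k,\rho}\mathbf C_k\mathbf S_n\mathbf C_k$.

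We now introduce Silverman's half-smoothing. In the manner of Demmler & Reinsch (1975), choose an $L^2$-orthonormal basis $(e_a)$ of $\mathcal S$ which diagonalizes the form $\langle f^{(m)},g^{(m)}\rangle$, with diagonal entries $\gamma_a\ge0$. Define

$$R=\sum_a(1+\rho\gamma_a)^{-1/2}\,e_a\otimes e_a,\qquad\widehat\Gamma_\rho=R\,\widehat\Gamma R .$$

The operator $R$ is self-adjoint on $L^2[0,1]$ and $\|R\|\le1$. It maps $\mathcal S$ bijectively onto itself, and $\langle Rf,Rg\rangle_\rho=\langle f,g\rangle$ on $\mathcal S$. Replacing $g$ by $Rg$ in (4) therefore gives

$$\widehat\mu_\rho=R^2\bar y,\qquad\widehat\phi_j=Rv_j,\tag{5}$$

where the $v_j$ form an $L^2$-orthonormal basis of $\mathcal S$ and $\widehat\Gamma_\rho v_j=\widehat\lambda_jv_j$. Since $\widehat\Gamma_\rho$ is nonnegative and vanishes on $\mathcal S^\perp$, the number $\widehat\lambda_j$ is its $j$th largest eigenvalue on $L^2[0,1]$. Note that $\widehat\Gamma_0=\widehat\Gamma$.

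## 3 Convergence in mean integrated square error

We treat in turn the mean, the covariance operator and the eigenfunctions. Throughout, $\mathbf A_1$–$\mathbf A_4$ are in force, $n\ge1$ and $\rho\ge0$ are arbitrary, and

$$\delta=k^{-m}+\sqrt\rho .$$

### 3.1 The mean function

**Theorem 3.1** *The bias and the variance of $\widehat\mu_\rho$ satisfy*

$$\|\mathbb E\widehat\mu_\rho-\mu\|^2\le C\delta^2,\qquad\mathbb E\|\widehat\mu_\rho-\mathbb E\widehat\mu_\rho\|^2\le C/n.$$

### 3.2 The covariance operator

**Theorem 3.2** *In operator norm,*

$$\big(\mathbb E\|\widehat\Gamma_\rho-\Gamma\|^2\big)^{1/2}\le C\,(n^{-1/2}+\delta+p^{-1}).$$

### 3.3 The eigenfunctions

Our main statement is the following.

**Theorem 3.3** *If $\lambda_1>\dots>\lambda_q>0$, then*

$$\big(\mathbb E\|\widehat\phi_j-\phi_j\|^2\big)^{1/2}\le C\,\big(n^{-1/2}+k^{-m}+\sqrt\rho+p^{-1}\big),\qquad j=1,\dots,q.$$

**Remarks:**

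1. We have $2\sqrt\rho\le k^{-m}+\rho k^m\le k^{-m}+\rho k^{2m}$. Hence theorem 3.3 implies (1), and theorem 3.1 implies Cardot's theorem 3.1. Taking $\rho=0$ in theorems 3.2 and 3.3 gives his theorem 3.7. Under his hypothesis $\rho=o(k^{-2m})$ we have $\sqrt\rho=o(k^{-m})$, so the third term of (1) can be deleted.

2. If $k$ is of order $n^{1/(2m)}$ and $p\ge\max(8\kappa k,\sqrt n)$, the MISE is $\mathcal O(1/n)$ as soon as $\rho=\mathcal O(1/n)$, whereas (1) requires $\rho=\mathcal O(n^{-3/2})$. The order $1/n$ is the one suggested for the optimal $\rho$ by the heuristic expansion in Cardot (2000, section 4.2.1).

3. In his section 3.2, Cardot takes the mean to be zero and does not center the empirical operator. Our proofs cover that version too: the term $D_2$ in (9) below is then absent.

4. The finite dimension of the signal serves only to obtain (3). The proofs apply to any centered $Z$ with $C^m$ paths satisfying (3). Theorem 3.3 then holds for each fixed $j\le k$ such that $\lambda_j$ is simple and positive, with a constant depending on $j$. Indeed $\phi_j=\lambda_j^{-1}\mathbb E(\langle Z,\phi_j\rangle Z)$ is automatically of class $C^m$.

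## 4 Proofs

### 4.1 Two lemmas on splines

The first lemma bounds the least squares fit.

**Lemma 4.1** *The map $L$ is well defined and linear, $Ls=s$ for $s\in\mathcal S$, and $\|L\mathbf y\|\le\sqrt2\,|\mathbf y|_p$ for $\mathbf y\in\mathbb R^p$.*

**Proof** *of lemma 4.1*

The point $t_l$ lies in $I_l=[(l-1)/p,\,l/p]$. So for $s\in\mathcal S$ and $t\in I_l$ we have $s(t)^2\le s(t_l)^2+2\int_{I_l}|ss'|$. Integrate over $I_l$, sum over $l$ and apply (2):

$$\|s\|^2\le|s|_p^2+\frac2p\|s\|\,\|s'\|\le|s|_p^2+\frac{2\kappa}{ph}\|s\|^2 .$$

By $\mathbf A_4$, $ph\ge4\kappa$, whence $\|s\|^2\le2|s|_p^2$. In particular, a spline is determined by its values at the design points. The values of $L\mathbf y$ are an orthogonal projection of $\mathbf y$ in $\mathbb R^p$. Thus $L$ is well defined, is linear, fixes $\mathcal S$, and satisfies $\|L\mathbf y\|\le\sqrt2\,|L\mathbf y|_p\le\sqrt2\,|\mathbf y|_p$. □

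The second lemma accounts for every approximation error in the paper.

**Lemma 4.2** *If $U$ is one of the maps $R$, $RL$, $R^2L$, then for all $f\in C^m[0,1]$,*

$$\|Uf-f\|\le C\delta\,\|f^{(m)}\|_\infty .$$

**Proof** *of lemma 4.2*

We use the classical fact that some $s\in\mathcal S$ satisfies

$$\|f-s\|_\infty\le Ch^m\|f^{(m)}\|_\infty,\qquad\|s^{(m)}\|\le C\|f^{(m)}\|_\infty .\tag{6}$$

For completeness we prove it, following de Boor (1978, chapter XII) for the first bound. For $1\le r\le d$, the B-splines $B_a\in\mathcal S_r$ are nonnegative, sum to one, and are supported in subintervals of $[0,1]$ of length at most $(d+1)h$. Choose $\tau_a$ in the support of $B_a$. Then any Lipschitz function $g$ satisfies

$$\Big\|g-\sum_ag(\tau_a)B_a\Big\|_\infty\le(d+1)h\,\|g'\|_\infty .$$

Take $g=f-u$ with $u\in\mathcal S_r$. As $u'$ ranges over $\mathcal S_{r-1}$, we get $\operatorname{dist}_\infty(f,\mathcal S_r)\le(d+1)h\operatorname{dist}_\infty(f',\mathcal S_{r-1})$. Iterating $m$ times gives an $s$ satisfying the first bound. Next, let $P$ be, on each cell, the Taylor polynomial of $f$ of degree $m-1$ at the left endpoint. Then $\|s-P\|\le\|s-f\|+\|f-P\|\le Ch^m\|f^{(m)}\|_\infty$. Since $P^{(m)}=0$ on each cell, $m$ applications of (2) to $s-P$ give the second bound.

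Now, for $x\ge0$,

$$0\le1-(1+x)^{-1/2}\le1-(1+x)^{-1}\le\sqrt x .$$

Since $Ls=s$, expanding $s$ in the basis $(e_a)$ gives, for each of the three maps,

$$\|Us-s\|^2\le\sum_a\rho\gamma_a\langle s,e_a\rangle^2=\rho\,\|s^{(m)}\|^2 .$$

Moreover $\|U(f-s)\|\le\sqrt2\,\|f-s\|_\infty$, by lemma 4.1 and $\|R\|\le1$. Hence

$$\|Uf-f\|\le(1+\sqrt2)\,\|f-s\|_\infty+\sqrt\rho\,\|s^{(m)}\|,$$

and (6) concludes the proof. □

### 4.2 The MISE of the mean function

Put $T=RL$, so that

$$\|T\mathbf y\|\le\sqrt2\,|\mathbf y|_p\qquad\text{for every }\rho\ge0.\tag{7}$$

The random functions $X_i=T(Z_i+\boldsymbol\epsilon_i)$ are independent and centered. Let $\bar X$ be their average. By (7) and Jensen's inequality,

$$\mathbb E\|X_i\|^4\le\frac4p\sum_{l=1}^p\mathbb E\big(Z_i(t_l)+\epsilon_{il}\big)^4\le K,\qquad\text{where }K=32\,(\mathbb EN^4+M).\tag{8}$$

**Proof** *of theorem 3.1*

By (5), $\widehat\mu_\rho=R^2L\mu+R\bar X$. Lemma 4.2 bounds the bias $R^2L\mu-\mu$. The variance is at most $\mathbb E\|\bar X\|^2\le\sqrt K/n$. □

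### 4.3 The covariance operator and its eigenfunctions

**Proof** *of theorem 3.2*

Since $R(\widehat y_i-\bar y)=X_i-\bar X$, we have $\widehat\Gamma_\rho=n^{-1}\sum_iX_i\otimes X_i-\bar X\otimes\bar X$. The signal and the noise are uncorrelated, so

$$\widehat\Gamma_\rho-\Gamma=D_1-D_2+D_3+D_4,\tag{9}$$

where

$$\begin{aligned}
D_1&=\frac1n\sum_{i=1}^n\big(X_i\otimes X_i-\mathbb E(X_i\otimes X_i)\big),&\qquad D_2&=\bar X\otimes\bar X,\\
D_3&=\mathbb E(TZ\otimes TZ-Z\otimes Z),& D_4&=\mathbb E(T\boldsymbol\epsilon_1\otimes T\boldsymbol\epsilon_1).
\end{aligned}$$

*Sampling.* The summands of $D_1$ are independent and centered in the Hilbert space of Hilbert-Schmidt operators. By (8), $\mathbb E\|D_1\|_{\mathcal H}^2\le K/n$.

*Centering.* We have

$$\mathbb E\|D_2\|^2=\mathbb E\|\bar X\|^4=n^{-4}\sum_{i_1,\dots,i_4}\mathbb E\big(\langle X_{i_1},X_{i_2}\rangle\langle X_{i_3},X_{i_4}\rangle\big).$$

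A term vanishes if some index occurs in it exactly once. At most $3n^2$ terms remain, each at most $K$ by Hölder's inequality. Thus $\mathbb E\|D_2\|^2\le3K/n^2$.

*Signal.* By lemma 4.2, (7) and (3),

$$\|D_3\|\le\mathbb E\big[\|TZ-Z\|\,(\|TZ\|+\|Z\|)\big]\le C\delta\,\mathbb EN^2\le C\delta .$$

*Noise.* Let $\|f\|=1$ and write the linear form $\mathbf y\mapsto\langle T\mathbf y,f\rangle$ as $\sum_lc_ly_l$. By (7), $\sum_lc_l^2\le2/p$. Therefore

$$\langle D_4f,f\rangle=\mathbb E\langle T\boldsymbol\epsilon_1,f\rangle^2=\sigma^2\sum_lc_l^2\le2\sigma^2/p .$$

As $D_4$ is self-adjoint and nonnegative, $\|D_4\|\le2\sigma^2/p\le2\sqrt M/p$.

Minkowski's inequality applied to (9) gives the theorem. □

**Proof** *of theorem 3.3*

We first bound the error on $v_j$ by the classical argument of Davis & Kahan (1970) and Bosq (1991, lemma 3.1). Put $\Delta=\|\widehat\Gamma_\rho-\Gamma\|$. Let $\eta>0$ be the distance from $\lambda_j$ to the rest of the spectrum of $\Gamma$, zero included.

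Weyl's inequality states that the $j$th largest eigenvalues of two compact nonnegative self-adjoint operators differ by at most the norm of their difference (see Hsing & Eubank 2015, theorem 4.2.8). Hence

$$\|(\Gamma-\lambda_j)v_j\|\le\|(\Gamma-\widehat\Gamma_\rho)v_j\|+|\widehat\lambda_j-\lambda_j|\le2\Delta .$$

Choose $v=\pm v_j$ so that $v=\alpha\phi_j+w$ with $0\le\alpha\le1$ and $w\perp\phi_j$. Since $\lambda_j$ is simple, $\eta\|w\|\le\|(\Gamma-\lambda_j)w\|=\|(\Gamma-\lambda_j)v\|\le2\Delta$. It follows that

$$\|v-\phi_j\|^2=2(1-\alpha)\le2(1-\alpha^2)=2\|w\|^2\le8\Delta^2/\eta^2 .$$

By (5) and the sign convention, $\widehat\phi_j$ is whichever of $\pm Rv$ is closer to $\phi_j$. Using $\|R\|\le1$ and lemma 4.2, we obtain

$$\|\widehat\phi_j-\phi_j\|\le\|R(v-\phi_j)\|+\|R\phi_j-\phi_j\|\le\frac{2\sqrt2}{\eta}\,\Delta+C\delta .$$

Taking root mean squares and applying theorem 3.2 completes the proof. □
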